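# Sample Complexity of Fixed-Horizon Reinforcement Learning from Shorter Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC bounds for fixed-horizon reinforcement learning assume that training episodes last as long as the task. When the transitions are stationary, one may hope to learn from shorter episodes. We determine what this costs, without coverage or mixing assumptions. With $S$ states and $A$ actions, learning an $\epsilon$-optimal policy for horizon $H$ from episodes of length $L\le H$ takes

$$N=\tilde\Theta\left(\frac{AH^2}{\epsilon^2}\left[S+\left(\frac{H^2}{L(2H-L)}\right)^{S}\right]\right)$$

episodes, provided that $\epsilon$ is small and $L\gtrsim S\min\{S,\ln(NH)\}$. If $L<\min\{S,H\}$, no number of episodes suffices. The last $\sqrt{\ln S/S}$ fraction of every episode can therefore be dropped without changing the minimax rate, and this threshold is sharp. Halving the episodes makes the rate grow as $(4/3)^S$. The upper bound rests on a new inequality, with an optimal base, between the reachability probabilities of a controlled Markov chain at two horizons.

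## 1 Introduction and Motivation

Suppose that a tutoring system is meant for a year-long course but can only be piloted for one semester, or that a policy for years of medical care must be learned in a short trial. The task has horizon $H$, while every training episode is stopped after $L<H$ steps. If the dynamics can change over time, nothing can be learned about the missing steps. If they are stationary, as in the model of Dann and Brunskill [1], early transitions are informative about late ones. The difficulty is that a state which matters by time $H$ may be very hard to reach by time $L$.

For $L=H$, Dann and Brunskill proved a lower bound of order $SAH^2/\epsilon^2$ episodes and matched it up to a factor $S$ and logarithms. Later work removed that factor for small $\epsilon$ [2, 3, 4]. We ask how much experience is needed when the end of the task is never observed. To our knowledge, no minimax rate was known for this problem.

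We show that the answer is governed by

$$\Phi=(1-\kappa^2)^{-S},\qquad \kappa=1-L/H,$$

where $\kappa$ is the unobserved fraction of the task. The factor $S$ in the classical rate becomes $S+\Phi$ (Theorem 4). In particular:

- If $\kappa=z\sqrt{\ln S/S}$ for a constant $z$, the rate is $\tilde\Theta(S^{\max\{1,z^2\}}AH^2/\epsilon^2)$. Extrapolation is free exactly up to $z=1$, although simply ignoring the missing steps could lose $\kappa H\gg\epsilon$.
- If $L/H$ is a constant below one, the rate is exponential in $S$, and we find the base at every accuracy $\epsilon\le H/S^2$. For $L=H/2$ it rises from $2/\sqrt e$ to $4/3$ as $\epsilon$ decreases.
- For $L<H$, learning to arbitrary accuracy is possible if and only if $L\ge S$.

The main step compares the best probabilities $u_L$ and $u_H$ of reaching a target within $L$ and $H$ steps. Earlier comparisons bound the ratio $u_H/u_L$ [5, 6]. This ratio can be $(H/L)^S$, which is already large once $\kappa$ exceeds $1/S$. It is also the wrong quantity for learning, because a rarely reached state needs to be known less accurately. The relevant ratio is $u_H^2/u_L$, and we prove that it is $O(\Phi)$.

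## 2 Problem Setting and Notation

An MDP has finite sets $\mathcal S$ and $\mathcal A$ of $S\ge2$ states and $A\ge2$ actions, a start state $s_0$, and an unknown stationary kernel $p$. As in [1], the rewards $r_t:\mathcal S\to[0,1]$ are known and may depend on time. A policy $\pi$ has value $R^\pi=\mathbb E^\pi\sum_{t=1}^Hr_t(s_t)$, and it is $\epsilon$-optimal if $R^*-R^\pi\le\epsilon$. We write $C$ for a known bound on the number of successors of a state-action pair. One can always take $C=S$.

A training episode starts in $s_0$ and ends after $L$ transitions, where $1\le L\le H$. Let $N(\epsilon)$ be the least number of such episodes with which some algorithm returns an $\epsilon$-optimal policy, with probability at least $9/10$, on every MDP of the given size.

**Notation.** Put $\gamma=L/H=1-\kappa$. For $\alpha>1$ define

$$\phi_\alpha(\gamma)=\frac1\gamma\left(\frac{\alpha-1}{\alpha-\gamma}\right)^{\alpha-1},\qquad \Phi_\alpha=\phi_\alpha(\gamma)^d,\qquad I(x)=x-1-\ln x .$$

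Here $d=S$, so that $\Phi_2=\Phi$. If the graph of possible transitions has no cycles except self-loops, the upper bounds also hold with $d$ equal to the largest number of states on a path. For example, a student who acquires $k$ skills and never loses one has $S=2^k$ but $d=k+1$. Direct substitution gives

$$\ln\phi_\alpha(\gamma)=I(\gamma x)-\alpha I(x)\quad\text{for } x=\tfrac{\alpha-1}{\alpha-\gamma}.\tag{1}$$

We write $pf(s,a)=\sum_{s'}p(s'|s,a)f(s')$. The optimal values are $V_H^*=0$ and $V_t^*=\max_ap(r_{t+1}+V^*_{t+1})$. Hats denote quantities in the empirical model. The symbol $\lesssim$ hides universal constants, and $\tilde O(g)$ and $\tilde\Theta(g)$ hide powers of $\ln(gH/\delta)$, where $\delta$ is the failure probability.

## 3 Upper PAC Bound

We measure uncertainty by the probability of setting off an alarm. Given a *hazard* $h_t(s,a)\ge0$, let an alarm ring at step $t$ with probability $\min\{1,h_t(s_t,a_t)\}$. Let $W_T^\pi(h)$ be the probability that it rings in the first $T$ steps, and let $W^*_T(h)=\max_\pi W_T^\pi(h)$. Then

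$$\tfrac12\,\mathbb E^\pi\min\Big\{1,\sum_{t<T}h_t\Big\}\le W_T^\pi(h)\le\mathbb E^\pi\min\Big\{1,\sum_{t<T}h_t\Big\}.\tag{2}$$

**Algorithm 1.** The inputs are a budget $K$ and $\delta\in(0,1)$. Set $\iota=\ln(6SAKH^2/\delta)$.

1. Before each episode, use the visit counts $n(s,a)$ to form the empirical kernel $\hat p$ and the hazard $b=\min\{1,2C\iota/n\}$. An unvisited pair gets $b=1$ and a self-loop.
2. Run a policy that maximizes $\hat W_L^\pi(b)$. It is found by $L$ backups $f\mapsto\max_a[b+(1-b)\hat pf]$, starting from $f=0$.
3. After $K$ episodes, return an optimal $H$-step policy $\hat\pi$ of the final empirical model.

The running time is $O((KL+H)SAC)$, and the algorithm does not need to know $d$.

### 3.1 PAC Analysis

**Theorem 1.** *Let $U=CSA\iota^2/K$. Suppose that $L\ge72$ and $L\ge\min\{2d^2,4d\ln K\}$. With probability at least $1-\delta$, for all $\alpha\ge2$ and $\beta>1$,*

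$$\frac{R^*-R^{\hat\pi}}H\lesssim\sqrt{\frac UC}+\frac{\kappa\,\iota^{3/2}}{\sqrt C}(\Phi_\alpha U)^{1/\alpha}+(\Phi_\beta U)^{1/\beta}.$$

The choice $\alpha=\beta=2$ shows that $\tilde O(CSAH^2\Phi_2/\epsilon^2)$ episodes suffice at any accuracy. This is the rate of [1] multiplied by $\Phi_2$. The choice $\beta=3/2$ moves the factor $C$ into a lower-order term.

**Relation to other analyses.**

- Steering towards poorly known pairs goes back to Kearns and Singh [7]. Exploration bonuses of order $1/n$ are due to Ménard et al. [8].
- Lemma 2 below is a form of the subadditivity of the Hellinger distance [9]. Lemma 5 is a version of the total-variance bound in [1].
- The new ingredient is Theorem 2. Its form, with a power on one side, resembles Wang's Harnack inequality for diffusions [10].

**Comparing two horizons.** Add an absorbing target $\dagger$ to $\mathcal S$, and consider any stationary kernel $P$ on the enlarged space. Let $\mathcal Bf=\max_aPf$. Then $u_t=\mathcal B^t\mathbf 1_\dagger$ is the best probability of reaching $\dagger$ within $t$ steps, over all time-dependent policies. Its continuous-time analogue $v_t$ solves $\dot v=\mathcal Bv-v$ with $v_0=\mathbf 1_\dagger$.

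**Theorem 2.** *The following hold at every state, for all $\alpha>1$.*

*(a) For all $t\ge0$ and $\gamma\in(0,1]$, we have $v_t^\alpha\le\phi_\alpha(\gamma)^d\,v_{\gamma t}$.*

*(b) If $72\le L\le H$, then $u_H\le4e^6(\Phi_\alpha\max\{u_L,\xi\})^{1/\alpha}$. Here $\xi=0$ if $L\ge2d^2$, and $\xi=e^{-L/(4d)}$ otherwise.*

*(c) If $S\le L\le H$, then $u_H\le\binom HS\binom LS^{-1}u_L$.*

*Proof sketch.* For (a), we strengthen the inequality to one about weighted sets of states, in which a level set of $v_t$ is discounted according to its size. At the worst weights, the optimality conditions place $v_{\gamma t}$ above a convex function of $v_t$. This yields a maximum principle. Part (b) follows by de-Poissonization, and part (c) by induction. ∎

The base in (a) is optimal. A chain that passes through $S$ states at a common rate has $v_t=\mathbb P(\mathrm{Poisson}(Sx)\ge S)=e^{-SI(x)+o(S)}$, where $x\le1$ is proportional to $t$. Now apply (1).

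**From exploration to planning.** Define

$$f_t=\frac{r_{t+1}+V^*_{t+1}}H,\qquad e_t=(\hat p-p)f_t,\qquad\sigma_t^2=\mathrm{Var}_p(f_t),\qquad \mathrm{Hel}^2=\sum_{s'}\big(\sqrt{\hat p}-\sqrt p\big)^2.$$

The last three are functions of $(s,a)$. In the following lemmas, all policies are deterministic and Markov.

**Lemma 1.** *With probability at least $1-\delta/2$, before every episode and after the last one, each pair with $b<1$ has $\mathrm{Hel}^2\le b$, and each pair has $|e_t|\le\sqrt{\sigma_t^2b/C}+b$ for all $t$.*

**Lemma 2.** *If $\mathrm{Hel}^2\le h_t$ wherever $h_t<1$, then $W_T^\pi(h)\le8\hat W_T^\pi(h)$ and $\hat W_T^\pi(h)\le8W_T^\pi(h)$.*

**Lemma 3.** *With probability at least $1-\delta$, the event of Lemma 1 holds and the final hazard satisfies $W_L^*(b)\lesssim U$.*

**Lemma 4.** *On the event of Lemma 1, $R^*-R^{\hat\pi}\lesssim H\,W_H^*(|e|+b)$.*

**Lemma 5.** *Let $\Sigma_1=\sum_{t<L}\sigma_t^2(s_t,a_t)$ and $\Sigma_2=\sum_{L\le t<H}\sigma_t^2(s_t,a_t)$. Under every policy, $\mathbb E\Sigma_1\le1$, $\mathbb E\Sigma_2\le\kappa^2$ and $\mathbb P(\Sigma_2>4\iota\kappa^2)\le2e^{-2\iota}$.*

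*Proof sketch for Theorem 1.* By Lemma 3, no policy is likely to set off the alarm within $L$ steps. An alarm is a reachability target, so Theorem 2 carries this guarantee over to $H$ steps. Doing so for every multiple of $b$ controls the distribution of the accumulated hazard. Lemmas 4 and 5 then bound the loss. ∎

Full proofs are in Appendices A and B.

## 4 Lower PAC Bound

**Theorem 3.** *There is a universal $c>0$ such that, if $H\ge8S\max\{1,S\kappa^2\}$ and $\epsilon\le cH/\sqrt{S^3\Phi}$, then*

$$N(\epsilon)\gtrsim\frac{AH^2}{\epsilon^2}\left(S+\frac{\Phi}{(1+S\kappa^2)^3}\right).$$

*This holds for stationary rewards, even if the returned policy may be randomized and history-dependent.*

*Proof sketch.* We place parallel bandits, as used in [1], at the end of a slow corridor:

$$0\xrightarrow{\,q\,}1\xrightarrow{\,q\,}\cdots\xrightarrow{\,q\,}n-1\xrightarrow{\,q\,}\{\text{bandit states}\}\longrightarrow0.$$

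Let $F(t)$ be the probability of crossing the corridor by time $t$. The bandits must be solved to an accuracy proportional to $\epsilon/F(H)$, but only a fraction $F(L)$ of the training episodes reach them. The cost is therefore governed by $F(H)^2/F(L)$. Optimizing $q$ gives $\Phi$. The details are in Appendix C. ∎

Together, the bounds give our main result, which is proved in Appendix D.

**Theorem 4.**

*(a) Let $G=AH^2(S+\Phi)/\epsilon^2$. There is a universal $c$ such that, if $\epsilon\le H/(cS^4\Phi)$ and $L\ge cS\min\{S,\ln(GH)\}$, then*

$$G/\ln^3G\lesssim N(\epsilon)\lesssim G\ln^6(GH).$$

*(b) Fix $A$ and let $S\to\infty$ with $L\ge2S^2$, $L/H\to\gamma\in(0,1)$ and $\ln\ln H=o(S)$. Suppose that $\epsilon\le H/S^2$ and $\frac1S\ln(H/\epsilon)\to\nu\in[0,\infty)$. Then*

$$\tfrac1S\ln N(\epsilon)\to\inf_{\alpha\ge2}\{\ln\phi_\alpha(\gamma)+\alpha\nu\}.$$

*For $\nu=0$ the limit is $I(\gamma)$.*

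*(c) If $L<H$ and $0<\epsilon<1/2$, then $N(\epsilon)<\infty$ if and only if $L\ge S$.*

## 5 Related Work on Horizon Dependence

**Episodes of full length.** The rate $SAH^2/\epsilon^2$ for stationary transitions comes from [1, 2, 3, 4]. Recent work removes the logarithmic dependence on $H$ [5, 6, 12] and shows that the bandit rate cannot be matched up to a constant [13]. All of these results train and evaluate on the same horizon.

**Shorter episodes.** Tran et al. [14] estimate long-term effects from short experiments under stationarity and overlap assumptions. Myers et al. [15] study horizon generalization of goal-conditioned policies. Nidadala and Guthi [16] give offline examples in which fixed-length segments do not identify the optimal behavior. Theorem 2 quantifies how much overlap follows from stationarity alone.

**Hitting times.** Li et al. [5] compare the reaching probabilities of a Markov chain at horizons $H$ and $4H$, within a factor $e^{O(S\log S)}$. Zhang et al. [6] compare horizons with ratio $(S+2)/(S+1)$ in an MDP, within a factor $S^2$. These are the closest predecessors of Theorem 2. Its part (c) is a controlled, discrete-time version of the steepest-increase property of phase-type distributions [17, 18]. Pure-birth chains are also known to be extremal for the relative variance of hitting times [19] and, up to a constant among reversible chains, for their point probabilities [20]. We know of no earlier inequality of the form (a) or (b).

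## 6 Conclusion

Stationarity lets an agent learn about steps it never experiences. The price is negligible up to a fraction $\sqrt{\ln S/S}$ of the horizon and grows as $(1-\kappa^2)^{-S}$ beyond it.

The result has three limitations. The logarithms in Theorem 4(a) include $\ln\Phi$, so they are polynomial in $S$ when $\Phi$ is exponential. For accuracies coarser than those in Theorem 4(a), we identify only the exponent, and only for $\epsilon\le H/S^2$. In the window $S\le L<cS\min\{S,\ln(GH)\}$, we show that learning is possible but do not determine the rate. It is also open whether $d$ can be taken to be the length of the longest simple path in a general transition graph.

## Appendix A: Proof of the Two-Horizon Inequality

Let $\mathcal X=\mathcal S\cup\{\dagger\}$. The operator $\mathcal B$ is monotone and convex, and $\mathcal B(\lambda f+c)=\lambda\mathcal Bf+c$ for $\lambda\ge0$ and $c\in\mathbb R$.

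We use the following comparison principle. If $\dot f\le\gamma(\mathcal Bf-f)$, $\dot g\ge\gamma(\mathcal Bg-g)$ and $f_0\le g_0$, then $f_t\le g_t$ for all $t$. Indeed, $D(t)=e^{\gamma t}\max_x(f_t-g_t)_+(x)$ satisfies $D(t)\le\gamma\int_0^tD$, so it vanishes by Gronwall's lemma.

Comparison gives $\mathbf 1_\dagger\le v_t\le1-e^{-t}\mathbf 1_{\mathcal S}$. Comparing $v$ with its time shifts then gives $\dot v\ge0$.

### A.1 Part (a) with $d=S$

Let $\theta=\phi_\alpha(\gamma)^{-1/\alpha}$. Apply the AM–GM inequality to $\gamma r$ and $\frac{\alpha-\gamma}{\alpha-1}$, with weights $\frac1\alpha$ and $1-\frac1\alpha$. This gives

$$\alpha\theta r^{1/\alpha}-\alpha\le\gamma(r-1)\qquad(r\ge0).\tag{3}$$

Taking $r=1$ shows that $\theta\le1$.

Fix $\zeta>0$ and put $z_t=v_{\gamma t}+\zeta$, so that $\dot z=\gamma(\mathcal Bz-z)$. Let $B_t(y)=\{x:v_t(x)>y\}$. For nonnegative weights $\mu$ on $\mathcal X$, define

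$$\Psi(t,\mu)=\alpha\int_0^1\theta^{|B_t(y)|-1}\mu(B_t(y))^{1/\alpha}\,dy-\sum_x\mu(x)z_t(x).$$

The function $\Psi$ is continuous, vanishes at $\mu=0$, and is at most $\alpha\mu(\mathcal X)^{1/\alpha}-\zeta\mu(\mathcal X)$. Hence $M(t)=\max_\mu\Psi(t,\mu)$ is attained on a fixed compact set and is continuous. Also $M(0)\le\max_{m\ge0}(\alpha m^{1/\alpha}-m)=\alpha-1$. We show that $M(t)\le M(0)$ for all $t$.

**Sorting the states.** Fix $t>0$ and a maximizer $\mu$ at time $t$. Choose times $t_k\uparrow t$ at which one ordering $x_0=\dagger,x_1,\dots,x_S$ sorts $v_{t_k}$ in nonincreasing order. By continuity it also sorts $v_t$. Write $v^i,z^i,\mu_i$ for the values at $x_i$, and put $v^{S+1}=0$ and $\rho_i=\mu_0+\dots+\mu_i$. At the times $t_k$ and $t$,

$$\Psi=\alpha\sum_{i=0}^S(v^i-v^{i+1})\theta^i\rho_i^{1/\alpha}-\sum_{i=0}^S\mu_iz^i.\tag{4}$$

**Optimality conditions.** We have $v^0>v^1$, and $m^{1/\alpha}$ has infinite slope at zero, so $\mu_0>0$. The numbers $\omega_i=\theta^i\rho_i^{1/\alpha-1}$ are thus positive, finite and nonincreasing in $i$. Differentiating (4) in $\mu_i$ at time $t$ gives

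$$z^i\ge\Gamma_i:=\sum_{j\ge i}(v^j-v^{j+1})\omega_j,\qquad\text{with equality if }\mu_i>0.$$

Since the $\omega_j$ are nonincreasing, $\Gamma_j\ge\Gamma_i+\omega_{i-1}(v^j-v^i)$ for all $j$ and all $i\ge1$. So if $i\ge1$ and $\mu_i>0$, then $z\ge z^i+\omega_{i-1}(v-v^i)$ on all of $\mathcal X$. Applying $\mathcal B$ and evaluating at $x_i$ yields

$$\dot z^i\ge\gamma\,\omega_{i-1}\,\dot v^i.$$

**The time derivative.** Put $r_i=\rho_i/\rho_{i-1}$, so that $\mu_i\omega_{i-1}=\theta^{i-1}\rho_{i-1}^{1/\alpha}(r_i-1)$. The values at $\dagger$ are constant. The time derivative of the right side of (4) at $t$ is therefore at most

$$\sum_{i=1}^S\dot v^i\,\theta^{i-1}\rho_{i-1}^{1/\alpha}\Big[\alpha\theta r_i^{1/\alpha}-\alpha-\gamma(r_i-1)\Big]\le0,$$

by (3) and $\dot v\ge0$. Since $M(t)-M(t_k)\le\Psi(t,\mu)-\Psi(t_k,\mu)$, we obtain

$$\liminf_{t'\uparrow t}\frac{M(t)-M(t')}{t-t'}\le0\qquad\text{for every }t>0.$$

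Suppose that $M(T)>M(0)$. For small $\eta>0$, the function $M(t)-\eta t$ then attains its maximum on $[0,T]$ at some $t>0$. All the above quotients are at least $\eta$ there, which is a contradiction. Hence $M\le\alpha-1$.

**Conclusion.** Let $\mu$ put mass $1/z_t(s)$ on a single state $s$. Then $\alpha\theta^Sv_t(s)z_t(s)^{-1/\alpha}-1\le\alpha-1$, that is, $(\theta^Sv_t(s))^\alpha\le z_t(s)$. Let $\zeta\to0$. ∎

### A.2 Part (a) for acyclic graphs

Let $d(x)$ be the largest number of states of $\mathcal S$ on a path from $x$, with $d(\dagger)=0$. Put $f_t(x)=(\theta^{d(x)}v_t(x))^\alpha$. Every successor $y\ne x$ has $d(y)\le d(x)-1$. Thus (3), with $r=(v(y)/(\theta v(x)))^\alpha$, gives

$$\alpha\theta^{\alpha d(x)}v(x)^{\alpha-1}\big(v(y)-v(x)\big)\le\gamma\big(f(y)-f(x)\big).$$

This also holds when $v(x)=0$ or $y=x$. Averaging over $y$ under an action that attains $\mathcal Bv(x)$ gives $\dot f\le\gamma(\mathcal Bf-f)$. By comparison, $f_t\le v_{\gamma t}$. ∎

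### A.3 Part (b)

Let $\Pi_t$ be Poisson with mean $t$. For integers $j\ge0$,

$$\mathbb P(\Pi_t\ge j)\,u_j\le v_t\le\mathbb E\,u_{\Pi_t}.\tag{5}$$

The left inequality follows by induction on $j$ from $v_t\ge\int_0^te^{-(t-t')}\mathcal Bv_{t'}\,dt'$. For the right one, $g_t=\mathbb Eu_{\Pi_t}$ satisfies $\dot g=\mathbb E\mathcal Bu_{\Pi_t}-g\ge\mathcal Bg-g$ by convexity. Since $j$ is a median of $\Pi_j$, (5) gives $u_j\le2v_j$.

Fix a state. Let $\ell$ solve $\ell+6\sqrt\ell=L$, so that $\ell\ge36$ and $\ell\ge L/2$. Put $\bar v=\max\{v_\ell,\xi\}$. We claim that

$$v_t\le\bar v\,e^{(t-\ell)/\sqrt\ell}\qquad(t>\ell).\tag{6}$$

Write $t=(1+y)\ell$. If $L\ge2d^2$, then $d\le\sqrt\ell$. Letting $\alpha\downarrow1$ in (a) gives $v_t\le(1+y)^dv_\ell$, which implies (6).

Otherwise $\ln(1/\bar v)\le\ell/(2d)$. The bounds $\ln(1+x)\ge x-x^2/2$ and $\ln(1+y)-\frac y{1+y}\le y^2/2$ give $\ln\phi_\beta(\ell/t)\le\frac{\beta y^2}{2(\beta-1)}$. By (a) with exponent $\beta$,

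$$\ln\frac{v_t}{\bar v}\le(\beta-1)\frac\ell{2d}+\frac{dy^2}{2(\beta-1)}.$$

The choice $\beta-1=dy/\sqrt\ell$ proves (6).

Let $Y=(\Pi_\ell-\ell)/\sqrt\ell$. The Poisson moment generating function gives $\mathbb Ee^{2Y}\le e^4$, so $\mathbb E[e^Y;Y>6]\le e^{-2}$. Since $u_j$ is nondecreasing in $j$, (5) and (6) yield

$$v_\ell\le u_L+2\,\mathbb E[v_{\Pi_\ell};\Pi_\ell>L]\le u_L+\bar v/2.$$

Hence $\bar v\le\max\{2u_L,\xi\}$. Finally, $u_H\le2v_H\le2(\Phi_\alpha v_L)^{1/\alpha}$, and $v_L\le e^6\bar v$ by (6). ∎

### A.4 Part (c)

Put $\Delta_t=u_t-u_{t-1}\ge0$ and $\psi_t(y)=\sum_{s\in\mathcal S}\min\{y,u_t(s)\}$. We show by induction that $t\Delta_t\le\psi_t(u_t)$. This is clear at $\dagger$, and at all states for $t=1$.

For an action that attains $u_{t+1}(s)$, concavity of $\psi_t$ gives

$$t\Delta_{t+1}(s)\le tP\Delta_t\le P\psi_t(u_t)\le\psi_t(u_{t+1}(s)).$$

Passing from $\psi_t$ to $\psi_{t+1}$ on the right increases the term indexed by $s$ by $\Delta_{t+1}(s)$ and decreases no other term. This completes the induction. Since $\psi_t(y)\le Sy$, we get $(1-S/t)u_t\le u_{t-1}$. Multiply over $L<t\le H$. ∎

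## Appendix B: Detailed Proofs for the Upper PAC Bound

**Proof of Lemma 1.** Draw $KL$ independent successors for each pair in advance, and fix a pair and a sample size $n$. By the method of types, $n\,\mathrm{KL}(\hat p\|p)>2C\iota$ has probability at most $(n+1)^Ce^{-2C\iota}\le e^{-\iota}$. Moreover, $\mathrm{Hel}^2\le\mathrm{KL}$. For each $t$, Bernstein's inequality gives $|e_t|\le\sqrt{2\sigma_t^2\iota/n}+\iota/n$, except with probability $2e^{-\iota}$. Take a union bound over pairs, $n$ and $t$. When $b=1$, the bound on $e_t$ is trivial. ∎

**Proof of Lemma 2.** Assume without loss of generality that $h\le1$. We have $\hat p-p=2\sqrt p(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$. For $Y:\mathcal S\to[0,1]$, centering $Y$ and applying Cauchy–Schwarz gives

$$\hat pY\le pY+2\,\mathrm{Hel}\sqrt{\mathrm{Var}_pY}+\mathrm{Hel}^2\le pY+\tfrac12\mathrm{Var}_pY+3\,\mathrm{Hel}^2\le\sqrt{p(Y^2)}+3\,\mathrm{Hel}^2.$$

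Let $W_{t:T}$ be the alarm probability from time $t$ on, and put $Y_t=(1-4\hat W_{t:T})_+$. We show by backward induction that $Y_t^2\le1-W_{t:T}$. This is clear at $t=T$ and wherever $h_t=1$. Elsewhere,

$$1-4\hat W_{t:T}\le(1-h_t)\hat pY_{t+1}-3h_t\le\sqrt{(1-h_t)\,p(Y_{t+1}^2)}\le\sqrt{1-W_{t:T}}.$$

Thus $W_{0:T}\le1-Y_0^2\le8\hat W_{0:T}$. The other inequality is symmetric. ∎

**Proof of Lemma 3.** Let $n_k$, $b_k$ and $\pi^k$ be the counts, hazard and policy used in episode $k$. Let $X_k=\min\{1,\sum_{t<L}b_k(s_t,a_t)\}$ along that episode, and let $\mathbb E_k$ denote expectation given the earlier episodes. The hazards decrease with $k$. On the event of Lemma 1, two applications of Lemma 2 and then (2) give

$$W_L^*(b)\le W_L^*(b_k)\le64\,W_L^{\pi^k}(b_k)\le64\,\mathbb E_kX_k.$$

Since $X_k\in[0,1]$, the process $\exp\sum_k\big((1-1/e)\mathbb E_kX_k-X_k\big)$ is a supermartingale. So $\sum_k\mathbb E_kX_k\le2\sum_kX_k+2\iota$, except with probability $e^{-\iota}\le\delta/2$.

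Next, $X_k\le\sum_{s,a}\min\{1,(n_{k+1}-n_k)b_k\}$. A pair contributes at most $1$ in the episode of its first visit. In later episodes it contributes at most $2C\iota\log_2(n_{k+1}/n_k)$, because $\min\{1,y\}\le\log_2(1+y)$. These terms telescope, so $\sum_kX_k\lesssim CSA\iota^2$. Average over $k$. ∎

**Proof of Lemma 4.** All alarm probabilities in this proof have horizon $H$. Let $g_t=V_t^*/H-pf_t\in[0,1]$ be the normalized action gap. For a policy $\pi$ with values $V^\pi_t$ and $\hat V^\pi_t$, put $D_t=(V_t^*-V_t^\pi)/H$ and $\hat D_t=(V_t^*-\hat V_t^\pi)/H$. Both lie in $[-1,1]$ and satisfy

$$D_t=g_t+pD_{t+1},\qquad\hat D_t=g_t-e_t+\hat p\hat D_{t+1}.$$

We use three backward inductions.

1. Since $D_t\le2g_t+(1-g_t)pD_{t+1}$, we have $D_0^\pi\le2W^\pi(g)$.
2. For an optimal policy $\pi^*$ the gaps vanish, so $\hat D_t\le2|e_t|+(1-|e_t|)\hat p\hat D_{t+1}$. Hence $\hat D_0^{\pi^*}\le2\hat W^{\pi^*}(|e|)$.
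3. For any $\pi$, the function $Y_t=\hat D_t+3\hat W_{t:H}(|e|)$ satisfies $Y_t\ge g_t+|e_t|+(1-|e_t|)\hat pY_{t+1}$, while $\hat W_{t:H}(g)$ satisfies the reverse inequality. Hence $\hat W^\pi(g)\le\hat D_0^\pi+3\hat W^\pi(|e|)$.

Empirical optimality gives $\hat D_0^{\hat\pi}\le\hat D_0^{\pi^*}$, so $\hat W^{\hat\pi}(g)\le5\hat W^*(|e|)$. By (2), alarm probabilities are subadditive in the hazard up to a factor $2$. Lemma 2 now yields

$$D_0^{\hat\pi}\le2W^{\hat\pi}(g+b)\le16\hat W^{\hat\pi}(g+b)\lesssim\hat W^*(|e|+b)\le8W^*(|e|+b).\qquad∎$$

**Proof of Lemma 5.** Fix $t_0$. For $t\ge t_0$, the process

$$Y_t=1-\frac{t_0}H-\frac1H\Big(\sum_{t_0<i\le t}r_i(s_i)+V_t^*(s_t)\Big)$$

is a submartingale in $[0,1-t_0/H]$ with one-step conditional variance $\sigma_t^2$. So $Y_t^2$ grows in conditional expectation by at least $\sigma_t^2$. This gives $\mathbb E[\sum_{t\ge t_0}\sigma_t^2\mid s_{t_0}]\le(1-t_0/H)^2$, and hence both bounds on the means.

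The tail bound is trivial for $\kappa=0$. Otherwise we use Khas'minskii's moment argument. Expanding $\Sigma_2^j$ over ordered tuples of times and conditioning $j$ times gives $\mathbb E\Sigma_2^j\le j!\,\kappa^{2j}$. Thus $\mathbb Ee^{\Sigma_2/(2\kappa^2)}\le2$, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** Fix training data in the event of Lemma 3, and fix a policy $\pi$. Along a fresh trajectory of $\pi$, let $Z_T=\min\{1,\sum_{t<T}b(s_t,a_t)\}$. By (2), Lemma 1 and Cauchy–Schwarz,

$$W_H^\pi(|e|+b)\le2\,\mathbb EZ_H+\frac{\mathbb E\sqrt{\Sigma_1Z_L}+\mathbb E\sqrt{\Sigma_2Z_H}}{\sqrt C}.\tag{7}$$

The truncation in $Z_T$ is harmless, because the first term covers all trajectories with $Z_H=1$.

Lemmas 3 and 5 give $\mathbb E\sqrt{\Sigma_1Z_L}\le\sqrt{\mathbb E\Sigma_1\,\mathbb EZ_L}\lesssim\sqrt U$.

For $\lambda\in(0,1]$, treat the alarm with hazard $b/\lambda$ as the target $\dagger$. By (2), $W_L^*(b/\lambda)\lesssim U/\lambda$. The assumption on $L$ gives $\xi\le1/K\le U$. By Theorem 2(b), for every $\beta>1$,

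$$\mathbb E\min\{1,Z_H/\lambda\}\le2W_H^*(b/\lambda)\lesssim(\Phi_\beta U/\lambda)^{1/\beta}.$$

Taking $\lambda=1$ bounds $\mathbb EZ_H$. Using the exponent $\alpha\ge2$ and $\lambda=y^2$ gives

$$\mathbb E\sqrt{Z_H}\le\frac1K+\int_{1/K}^1\mathbb P(Z_H\ge y^2)\,dy\lesssim\frac1K+\iota\,(\Phi_\alpha U)^{1/\alpha}.$$

Finally, splitting on the event $\Sigma_2>4\iota\kappa^2$ and using Lemma 5,

$$\mathbb E\sqrt{\Sigma_2Z_H}\le2\kappa\sqrt\iota\,\mathbb E\sqrt{Z_H}+\sqrt2\,\kappa e^{-\iota}.$$

The terms $\sqrt\iota/K$ and $e^{-\iota}$ are at most $\sqrt U$. Substitute these bounds into (7) and apply Lemma 4. ∎

## Appendix C: Proof of the Lower PAC Bound

**Lemma 6.** *Let $1\le n<S$, $m=S-n$, $q\in(0,1)$ and $F(t)=\mathbb P(\mathrm{Bin}(t,q)\ge n)$. Let $w$ be an integer with $1\le w\le H/2$. If $F(H)\le0.99$ and $\epsilon\le wF(H-2w)/12800$, then*

$$N(\epsilon)\gtrsim\frac{mA\,w^3F(H-2w)^2}{\epsilon^2\sum_{t<L}F(t)}.$$

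*Proof.* Put $\lambda=1/(4w)$ and $\eta=6400\epsilon/(wF(H-2w))\le1/2$.

**The instances.** The corridor states $0,\dots,n-1$ have reward $0$, and $s_0=0$. In the corridor, every action advances with probability $q$ and otherwise stays. Advancing from $n-1$ leads to one of $m$ bandit states, chosen uniformly. These have reward $1$. In bandit $j$, an unknown action $a_j^*$ returns to state $0$ with probability $\lambda(1-\eta)$, and every other action does so with probability $\lambda$. Otherwise the state does not change. The first arrival time $\tau$ at a bandit has distribution function $F$.

**The cost of a wrong action.** Consider the policy that always plays $a_j^*$. Let $J_h(s)$ be the expected number of times in $\{0,\dots,h-1\}$ at which it is in a bandit, starting from $s$. This number is the same for all bandit states $j$. If $T$ is the time to return from $j$ to $0$, then

$$J_h(j)-J_h(0)=\mathbb E\big[T\wedge h+J_{h-T\wedge h}(0)-J_h(0)\big]\ge(1-F(H))\,\mathbb E[T\wedge h]\ge0.$$

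So this policy is optimal. With $h$ transitions left, a wrong action has gap $\lambda\eta(J_h(j)-J_h(0))$. For $h\ge w$ we have $\mathbb E[T\wedge h]\ge3w/4$, and the gap is at least $\eta/600$.

Now take any policy $\pi$. Condition on $\tau\le H-2w$ and on first arriving at $j$. Let $\bar\pi_j(a)$ be the expected frequency of action $a$ over the next $w$ steps if the state is held at $j$. This distribution does not depend on the unknown actions.

Generate the returns to $0$ from independent uniform variables. With probability at least $3/4$, all $w$ of them exceed $\lambda$, and the state stays at $j$ whatever is played. Since $R^*-R^\pi$ is the expected sum of the gaps,

$$R^*-R^\pi\ge\frac{\eta wF(H-2w)}{800}X=8\epsilon X,\qquad X=\frac1m\sum_j\big(1-\bar\pi_j(a_j^*)\big).$$

**The information in $K$ episodes.** We use the standard argument of [11], with $\pi$ the returned policy. Fix $j$ and the good actions of the other bandits. Let $\mathbb P_a$ be the law of the training run when $a_j^*=a$, and let $\mathbb P_0$ be its law when $j$ has no good action.

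An $i$-th arrival at the bandits by time $t$ has probability at most $F(t)^i$, and each arrival chooses $j$ with probability $1/m$. Hence $\mathbb P_0(s_t=j)\le100F(t)/m$ in every episode. The Bernoulli divergence satisfies $\mathrm{kl}(\lambda,\lambda(1-\eta))\le\eta^2/w$. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\frac1A\sum_a\mathbb E_a\bar\pi_j(a)\le\frac1A+\Big(\frac{50K\eta^2}{mAw}\sum_{t<L}F(t)\Big)^{1/2}.$$

Suppose that the square root is at most $1/4$, and draw the good actions independently and uniformly. Then $\mathbb EX\ge1/4$, so $\mathbb P(X>1/8)\ge1/7$. On some instance, the learner therefore fails with probability more than $1/10$. Solving for $K$ proves the lemma. ∎

**Binomial estimates.** Suppose that $y=qt/n\le1$. The Chernoff bound gives $F(t)\le e^{-nI(y)}$. For $t>n$, Zubkov and Serov [21] show that $F(t)$ is at least the probability that a standard Gaussian exceeds $\sqrt{2t\,\mathrm{kl}(n/t,q)}$. The bound $\ln(1+x)\le x$ gives $t\,\mathrm{kl}(n/t,q)\le nI(y)+n^2(1-y)^2/(t-qt)$. So for $t\ge2n$,

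$$F(t)\gtrsim\frac{e^{-D}}{\sqrt{1+D}},\qquad D=nI(y)+\frac{2n^2(1-y)^2}t.\tag{8}$$

**Proof of Theorem 3.** Lemma 6 with $n=1$, $q=1/(2H)$ and $w=\lfloor H/4\rfloor$ gives $N\gtrsim SAH^2/\epsilon^2$. If $S\kappa^2<1$, then $\Phi\le4$ and we are done. Otherwise choose

$$m=\Big\lceil\frac1{2\kappa^2}\Big\rceil,\qquad n=S-m,\qquad x=\frac1{1+\kappa},\qquad q=\frac{nx}H,\qquad w=\Big\lfloor\frac H{8S\kappa}\Big\rfloor.$$

Then $n\ge S/3$, $1\le w\le\kappa H/8$ and $\kappa^2/8\le I(x)\le\kappa^2/2$. In particular, $F(H)\le e^{-1/24}<0.99$.

At $t=H-2w$ we have $y=x(1-2w/H)\ge3/8$ and $1-y\le5\kappa/4$. By convexity, $nI(y)-nI(x)\le n(x-y)(1-y)/y\le1$. The second term of $D$ is at most $1$, because $H\ge8S^2\kappa^2$. So (8) gives

$$F(H-2w)\gtrsim e^{-nI(x)}/\sqrt{S\kappa^2}.$$

It follows that $wF(H-2w)\gtrsim H/\sqrt{S^3\Phi}$, so Lemma 6 applies.

For $t<L$, convexity gives $nI(xt/H)\ge nI(\gamma x)+(L-t)n\kappa/L$. Summing the Chernoff bounds yields $\sum_{t<L}F(t)\le e^{-nI(\gamma x)}L/(n\kappa)$. By (1) with $\alpha=2$, we have $I(\gamma x)-2I(x)=-\ln(1-\kappa^2)$. Therefore

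$$N\gtrsim\frac{AH^2}{\epsilon^2(S\kappa^2)^3}\cdot\frac HL\,(1-\kappa^2)^{-n}.$$

Finally, $H/L\ge(1-\kappa^2)^{-1}$ and $(1-\kappa^2)^{m-1}\ge1/2$. Hence $\frac HL(1-\kappa^2)^{-n}\ge\Phi/2$. ∎

## Appendix D: Proof of Theorem 4

Throughout, take $C=d=S$ and $\delta=1/10$.

**(a)** We have $S\kappa^2\le\min\{S,\ln\Phi\}$ and $\Phi\le G$. So Theorem 3 applies and gives the lower bound.

For the upper bound, note that $\phi_{3/2}\le\phi_2^{3/2}$. This is equivalent to $(1-\kappa)(1+\kappa)^3\le1+2\kappa$, which holds on expanding the left side. Theorem 1 with $\alpha=2$ and $\beta=3/2$ then gives

$$\frac{R^*-R^{\hat\pi}}H\lesssim\sqrt{\frac{\iota^5A(S+S\kappa^2\Phi)}K}+\Phi\Big(\frac{S^2A\iota^2}K\Big)^{2/3}.$$

The condition on $\epsilon$ implies $S^2A(\Phi H/\epsilon)^{3/2}\le G$. So the loss is at most $\epsilon$ when $K$ is a large constant multiple of $G\ln^6(GH)$. For this $K$ and large enough $c$, the assumption on $L$ implies the assumptions of Theorem 1.

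**(b)** Fix $\alpha\ge2$ and $\zeta>0$, and take $K=\lceil e^{S(\ln\phi_\alpha(\gamma)+\alpha\nu+\zeta)}\rceil$. Then $\ln\iota=o(S)$, and Theorem 1 with $\beta=\alpha$ shows that $K$ episodes suffice for large $S$. This gives the upper bound.

For the lower bound, fix $x\in(0,1]$ with $I(x)<\nu$ or $x=1$. Use Lemma 6 with $n=S-1$, $q=(n-1)x/H$ and $w=\lfloor H/S\rfloor$. Since $qH\le n-1$, we have $F(H)\le1/2$. By (8), $wF(H-2w)\gtrsim HS^{-3/2}e^{-nI(x)}$, so the lemma applies for large $S$. Together with the Chernoff bound, it gives

$$\liminf\tfrac1S\ln N\ge I(\gamma x)+2(\nu-I(x)).$$

By continuity this holds for every $x\in(0,1]$ with $I(x)\le\nu$. Take the smallest such $x$ in $[1/(2-\gamma),1]$.

If $x<1$, write $x=(\alpha-1)/(\alpha-\gamma)$ with $\alpha\ge2$. Either $\alpha=2$ or $I(x)=\nu$, and in both cases (1) shows that the right side equals $\ln\phi_\alpha(\gamma)+\alpha\nu$. If $x=1$, then $\nu=0$ and the right side is $I(\gamma)=\lim_{\alpha\to\infty}\ln\phi_\alpha(\gamma)$.

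**(c)** Suppose that $L\ge S$. By Lemma 3 and Theorem 2(c), $W_H^*(b)\lesssim\binom HS\binom LS^{-1}U$. By Lemmas 4 and 5 and (7), none of which restricts $L$, the loss is $O(H\sqrt{W_H^*(b)})$. This tends to zero as $K\to\infty$, uniformly over MDPs.

Suppose that $L<S$. Take a deterministic path $0\to1\to\dots\to L$ in which only the last state has reward $1$. In that state, one of two candidate actions stays, and every other action returns to $0$. No action is ever taken there during training, so the two instances cannot be distinguished. Every policy loses at least $1/2$ on one of them. Hence every learner fails on one of them with probability at least $1/2$. ∎
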